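# Convex-Order Survival-Time Bounds for Robust Optimization Over Time under Trace-Matched Gaussian Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Robust Optimization Over Time (ROOT), a deployed solution survives until the moving optimum leaves an acceptance ball. Under slow Gaussian dynamics, the expected survival time depends, to leading order, only on the trace of the noise covariance. This paper asks how the rest of the covariance affects the distribution of survival time. For deployment at the current optimum, we prove that isotropic noise is the unique minimizer in convex order of the limiting Brownian lifetime, in every dimension. Equivalently, among ellipsoids with a given mean exit time from the centre, the ball has the least variable exit time. For the Gaussian walk itself, every anisotropic covariance shape gives a strictly larger expected lifetime beyond every horizon once the noise is small enough. Explicit two-sided bounds hold at all noise levels. The natural strengthening of these results is false: in high dimensions, averaging the two largest variances need not decrease the lifetime in convex order.

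**Keywords:** robust optimization over time · survival time · first-exit time · convex order · anisotropic Gaussian random walk · majorization

## 1 Introduction

Robust Optimization Over Time concerns changing optimization problems in which replacing a deployed solution is costly (Yu et al., 2010). One of its main criteria is *survival time*, the number of environmental changes until the solution first fails a quality threshold (Fu et al., 2015).

Novoa-Hernández (2026) modeled survival time as the exit time of an isotropic Gaussian random walk from a ball and bounded its expectation. That study also simulated anisotropic noise with the same covariance trace, and the mean moved by at most about 1.1%. This suggests that the division of variance among directions hardly matters. Risk-sensitive criteria were left for future work.

Those criteria depend on the whole distribution, which raises the following question: *among trace-matched environments, which one makes survival time most predictable?* The convex order is the natural comparison, since it requires all convex measures of risk to agree.

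We show that the answer is the isotropic environment. Let $T$ be the Brownian limit of the survival time of the current optimum in dimension $d$, normalized to have mean one. Let $T^{(k)}$ be its isotropic counterpart in dimension $k$. For every covariance $\Sigma$,

$$
T^{(d)}\le_{\mathrm{cx}}T\le_{\mathrm{cx}}T^{(k)}
\qquad\text{whenever } k\le \operatorname{tr}\Sigma/\|\Sigma\|_{\mathrm{op}}.
$$

The left inequality is the main result. For anisotropic $\Sigma$ it is strict at every positive horizon, which lets us deduce an exact ordering of the discrete survival times at low noise. We also show that the comparison does not extend to monotonicity under majorization.

To our knowledge, earlier comparisons use a different normalization or concern individual statistics. At fixed *determinant*, isotropy maximizes every survival probability, by the rearrangement inequality of Brascamp et al. (1974). Faifman and Polterovich (2026) study that normalization for general convex bodies. At fixed trace, isotropy maximizes the principal Dirichlet eigenvalue (Laugesen and Siudeja, 2011), which compares only the exponential rates of the tails. Kratz and Langford (2026) compute the first two exit-time moments of planar ellipses. Bañuelos et al. (2023, Section 5.2) show that the product of the principal eigenvalue and the mean exit time from the centre is larger for the square than for the disc. At equal mean the square therefore has the lighter tail, so our lower bound cannot extend from ellipsoids to all symmetric convex bodies.

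The usual way to compare diffusions in convex order combines propagation of convexity with a pointwise ordering of volatilities (Hajek, 1985; see also Janson and Tysk, 2004). This gives our upper bound. It does not give the lower bound, because the radial volatility exceeds its isotropic value in some directions and falls below it in others. We prove instead that the killed process favors the more volatile directions, in a sense sufficient for the comparison. This angular monotonicity is coupled to a convexity property through the boundary condition, and we establish the two together.

Section 2 presents the model and the supporting lemmas. Section 3 proves the comparisons. Section 4 tests their hypotheses, and Section 5 discusses what remains open.

## 2 Trace-matched deployment model

This section separates the size of the noise from its shape and embeds the walk in a Brownian motion. It then identifies a cone of functions preserved by the killed process.

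### 2.1 Deployment model and survival time

The optimum evolves in $\mathbb R^d$ according to

$$
c_{n+1}=c_n+\xi_n,\qquad \xi_n\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma),
$$

where $\Sigma$ is positive definite. A solution is acceptable while it lies within distance $\delta$ of the optimum. Unless stated otherwise, the deployed solution is $c_0$. This choice maximizes every survival probability: the argument of Novoa-Hernández (2026), based on the inequality of Anderson (1955), applies to any $\Sigma$. The survival time is

$$
\tau=\inf\{n\ge1:\|c_n-c_0\|>\delta\}.
$$

Its law depends only on the *lifetime scale* $L=\delta^2/\operatorname{tr}\Sigma$ and the *spectrum* $\lambda$, the ordered eigenvalues of $\Sigma/\operatorname{tr}\Sigma$:

$$
\lambda_1\ge\dots\ge\lambda_d>0,\qquad \sum_i\lambda_i=1.
$$

Trace-matched environments share the same $L$, and low noise means large $L$. The isotropic spectrum is $\iota=(1/d,\dots,1/d)$.

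For nonnegative integrable variables, $U\le_{\mathrm{icx}}V$ means that $\mathbb E\phi(U)\le\mathbb E\phi(V)$ for every nondecreasing convex $\phi$. This is equivalent to $\mathbb E(U-h)_+\le\mathbb E(V-h)_+$ for all $h\ge0$. If the means also agree, the inequality holds for all convex $\phi$, and we write $U\le_{\mathrm{cx}}V$ (Shaked and Shanthikumar, 2007, Chapters 3 and 4).

### 2.2 Brownian embedding and probabilistic foundations

Let $B$ be a standard Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_t)$, and put $X_i(t)=\sqrt{\lambda_i}B_i(t)$. We realize the discrete and continuous lifetimes on the same space:

$$
\tau_\lambda=\inf\{n\ge1:\|X(n/L)\|>1\},\qquad
T_\lambda=\inf\{t\ge0:\|X(t)\|=1\}.
$$

Thus $T^{(d)}=T_\iota$. We omit $\lambda$ when it is clear. A subscript $x$ on $\mathbb E$ or $\Pr$ means that $X$ starts at $x$ instead of $0$.

Let $\mathbb B$ be the open unit ball, and define

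$$
A_\lambda=\tfrac12\sum_i\lambda_i\partial_i^2,\qquad
\ell(x)=1-\|x\|^2,\qquad q(x)=\sum_i\lambda_ix_i^2 .
$$

The killed semigroup is $P_tf(x)=\mathbb E_x[f(X(t));T>t]$. Optional stopping and the Markov property give

$$
\mathbb E_xT=\ell(x),\qquad \mathbb E B_i(T)^2=1,\qquad
\mathbb E_x(T-t)_+=P_t\ell(x). \tag{1}
$$

We use the following standard facts. The kernel $p_t(x,y)$ of $P_t$ is symmetric and smooth on $(0,\infty)\times\overline{\mathbb B}\times\overline{\mathbb B}$. In the interior it is positive and real-analytic in space. If $\alpha_\lambda$ is the principal Dirichlet eigenvalue of $-A_\lambda$, then $\sup_x\Pr_x(T>t)\le Ce^{-\alpha_\lambda t}$. We also use Schauder estimates (Gilbarg and Trudinger, 2001, Chapter 6) and the elliptic and parabolic maximum principles and Hopf lemmas (Protter and Weinberger, 1984).

The first lemma controls the cost of observing $X$ only at discrete times. Its second assertion is a case of the boundary correction of Siegmund (1979) and Gobet and Menozzi (2010). We include a proof.

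**Lemma 1 (Discretization).** *From every starting point in $\overline{\mathbb B}$, we have $\tau\ge LT$ and*

$$
\mathbb E_x[\tau-LT\mid\mathcal F_T]\le\eta_\lambda:=2+1.6\sqrt{\lambda_1L}. \tag{2}
$$

*Moreover, there is a universal constant $c_*\in(0,\infty)$ such that*

$$
\lim_{L\to\infty}\frac{\mathbb E\tau-L}{\sqrt L}=c_*\,\mathbb E\sqrt{q(X(T))}. \tag{3}
$$

*Proof.* The inequality $\tau\ge LT$ follows from continuity of paths. Set $\theta_1=T$ and define

$$
n_j=\lfloor L\theta_j\rfloor+1,\qquad O_j=\bigl(\|X(n_j/L)\|^2-1\bigr)_+ .
$$

If $O_j>0$, stop and put $N=j$. Otherwise let $\theta_{j+1}$ be the first time at or after $n_j/L$ at which $X$ is on the sphere. Then $\tau=n_N$.

Given the past at $\theta_j$, we have $O_j=(2X(\theta_j)\cdot\zeta+\|\zeta\|^2)_+$. Here $\zeta$ is centered Gaussian with covariance $u\operatorname{diag}(\lambda)/L$ for some $u\in(0,1]$. So $O_j>0$ with conditional probability at least $1/2$, and $\mathbb E_x[N\mid\mathcal F_T]\le2$. The first two conditional moments of $O_j$ are at most $0.8\sqrt{\lambda_1/L}+1/L$ and $8/L+6/L^2$, respectively. Summing over attempts gives

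$$
\mathbb E_x[O_N\mid\mathcal F_T]\le\eta_\lambda/L,\qquad
\mathbb E_x[LO_N^2]\le16+12/L. \tag{4}
$$

Each step has a fixed positive probability of having length greater than two, so $\tau$ is integrable. Optional stopping of $\|X(t)\|^2-t$ between $T$ and $\tau/L$ gives

$$
\mathbb E_x[\tau-LT\mid\mathcal F_T]=L\,\mathbb E_x[O_N\mid\mathcal F_T],
$$

which proves (2).

For (3), start at zero and put $U_L=n_1-LT$. Since $T$ has a density, the Riemann–Lebesgue lemma gives $\mathbb E[f(X(T))e^{2\pi\mathrm i mU_L}]\to0$ for bounded continuous $f$ and integers $m\ne0$. Hence $(X(T),U_L)$ converges in law to $(X(T),U)$, with $U$ independent and uniform on $(0,1)$.

The process $W(s)=\sqrt L\,(B(T+s/L)-B(T))$ is a Brownian motion independent of $\mathcal F_T$, and

$$
\sqrt L\bigl(\|X(T+s/L)\|^2-1\bigr)
=2\sum_i\sqrt{\lambda_i}X_i(T)W_i(s)+L^{-1/2}\sum_i\lambda_iW_i(s)^2 .
$$

The variable $\sqrt L\,O_N$ is the first positive value of this expression along $s=U_L,U_L+1,\dots$. The first term on the right equals $2\sqrt{q(X(T))}\,\omega(s)$, where $\omega$ is a standard scalar Brownian motion independent of $\mathcal F_T$.

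Almost surely the sequence $(\omega(U+j))_{j\ge0}$ has no zero term and has a first positive term $\Xi$. The continuous mapping theorem therefore gives $\sqrt L\,O_N\Rightarrow2\sqrt{q(X(T))}\,\Xi$. The means converge by (4), so (3) holds with $c_*=2\,\mathbb E\Xi$. ∎

### 2.3 An invariant cone

Let $\mathcal E$ be the space of functions in $C^\infty(\overline{\mathbb B})$ that are even in every coordinate. For $f\in\mathcal E$, define

$$
D_if(x)=\frac{\partial_if(x)}{2x_i}
=\frac12\int_0^1(\partial_i^2f)(x_1,\dots,sx_i,\dots,x_d)\,ds .
$$

These commuting operators map $\mathcal E$ into itself. They are the partial derivatives in the squared coordinates $y_i=x_i^2$, and

$$
A_\lambda=\sum_i\lambda_i\bigl(2x_i^2D_i^2+D_i\bigr),\qquad
D_iA_\lambda=(A_\lambda+2\lambda_iD_i)D_i . \tag{5}
$$

For $F\in\mathcal E$ and constants $\varepsilon>0$, $b_j\ge0$, we have the minimum principle

$$
F|_{\partial\mathbb B}\ge0
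\quad\text{and}\quad
F-\varepsilon\Bigl(A_\lambda+\sum_jb_jD_j\Bigr)F\ge0
\quad\Longrightarrow\quad F\ge0. \tag{6}
$$

Indeed, at an interior minimum $A_\lambda F\ge0$. At such a point $D_jF=0$ if $x_j\neq0$, and $D_jF=\frac12\partial_j^2F\ge0$ if $x_j=0$. The minimum therefore cannot be negative.

Let $\mathcal C$ consist of the nonzero, nonnegative $f\in\mathcal E$ that vanish on $\partial\mathbb B$ and satisfy

$$
(D_i-D_d)f\ge0\quad(i<d),\qquad D_d^2f\ge0. \tag{7}
$$

The first condition says that $f$ does not decrease when squared displacement is moved from the least volatile coordinate to another one. The second says that $f$ is convex in $y_d$. The cone does not depend on $\lambda$.

The Dirichlet boundary condition links the two inequalities. We write $\partial_r$ for the radial derivative.

**Lemma 2 (Boundary convexity).** *Let $u\in\mathcal E$ satisfy $u=A_\lambda u=0$ and $\partial_ru<0$ on $\partial\mathbb B$. If $(D_i-D_d)u\ge0$ in $\mathbb B$ for every $i$, then $D_d^2u>0$ on $\partial\mathbb B$.*

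*Proof.* If $F\in\mathcal E$ vanishes on the sphere, its gradient there is radial. Hence $D_jF=\frac12\partial_rF$ on the sphere for every $j$.

Taking $F=u$ shows that $w_i=(D_i-D_d)u$ vanishes on the sphere. Since $w_i\ge0$ inside, $\partial_rw_i\le0$ on the sphere. Taking $F=w_i$ now gives

$$
D_i^2u-D_d^2u=(D_i+D_d)w_i=\partial_rw_i\le0\qquad\text{on }\partial\mathbb B.
$$

By (5), $0=A_\lambda u\le2q(x)D_d^2u+\frac12\partial_ru$ on the sphere. The claim follows because $q>0$ and $\partial_ru<0$ there. ∎

**Proposition 3 (Invariance).** *For every spectrum and every $t>0$, $P_t\mathcal C\subset\mathcal C$. Both $P_t\ell$ and $p_t(0,\cdot)$ belong to $\mathcal C$, and $D_d^2P_t\ell>0$ on $\partial\mathbb B$.*

*Proof.* We first treat the resolvent. Fix $f\in\mathcal C$ and $\varepsilon>0$, and solve

$$
u-\varepsilon A_\lambda u=f\ \text{ in }\mathbb B,\qquad u=0\ \text{ on }\partial\mathbb B .
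$$

Regularity and uniqueness give $u\in\mathcal E$. The strong maximum principle and Hopf's lemma give $u>0$ inside and $\partial_ru<0$ on the sphere. The equation gives $A_\lambda u=0$ on the sphere.

Put $H=D_d^2u$ and $w_i=(D_i-D_d)u$. As in Lemma 2, each $w_i$ vanishes on the sphere. Differentiating the equation and using (5), we obtain

$$
H-\varepsilon(A_\lambda+4\lambda_dD_d)H=D_d^2f, \tag{8}
$$

$$
w_i-\varepsilon\bigl(A_\lambda+2\lambda_i(D_i+D_d)\bigr)w_i
=(D_i-D_d)f+2\varepsilon(\lambda_i-\lambda_d)H. \tag{9}
$$

Let $m(\lambda)=\min_{\partial\mathbb B}H$, and suppose that $m(\lambda)\ge0$. Then (6) and (8) give $H\ge0$ in the ball. Since $\lambda_i\ge\lambda_d$, (6) and (9) give $w_i\ge0$. Thus $u\in\mathcal C$, and Lemma 2 gives $m(\lambda)>0$. In particular, $m$ vanishes at no spectrum.

At $\lambda=\iota$, the last term of (9) is zero. So $w_i\ge0$ without any assumption on $H$, and Lemma 2 gives $m(\iota)>0$.

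The segment from $\iota$ to $\lambda$ consists of ordered positive spectra. Along it, $u$ varies continuously in $C^4(\overline{\mathbb B})$ by the Schauder estimates, so $m$ is continuous. Since $m$ starts positive and never vanishes, $m(\lambda)>0$. Hence $u\in\mathcal C$.

Next, $P_tf=\lim_n(I-\frac tnA_\lambda)^{-n}f$ uniformly. The conditions (7) express monotonicity and convexity along segments in the variables $y$, so they pass to pointwise limits lying in $\mathcal E$. Therefore $P_tf\in\mathcal C$.

This applies to $f=\ell$. On the sphere, $A_\lambda P_t\ell=\partial_tP_t\ell=0$, and the parabolic Hopf lemma gives $\partial_rP_t\ell<0$. Lemma 2 then gives $D_d^2P_t\ell>0$ there.

Finally, choose a smooth convex $\psi\ge0$ on $[0,\infty)$ with $\psi(0)>0$ and $\psi=0$ on $[1,\infty)$. Let $f_n$ be the probability density proportional to $\psi(n\|x\|^2)$. Then $f_n\in\mathcal C$ and $P_tf_n\to p_t(0,\cdot)$ pointwise, so $p_t(0,\cdot)\in\mathcal C$. ∎

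## 3 Analytical survival-time comparisons

We apply Proposition 3 to the distribution of surviving paths and to their expected remaining lifetime. This gives the Brownian comparisons, which we then transfer to the walk.

### 3.1 A lower bound from pooling the smallest variances

Let $\lambda^{[k]}$ be obtained from $\lambda$ by replacing each of $\lambda_k,\dots,\lambda_d$ with their average. Thus $\lambda^{[d]}=\lambda$ and $\lambda^{[1]}=\iota$.

**Theorem 4 (Isotropy is the convex-order minimum).** *For every spectrum,*

$$
T^{(d)}=T_{\lambda^{[1]}}\le_{\mathrm{cx}}T_{\lambda^{[2]}}
\le_{\mathrm{cx}}\cdots\le_{\mathrm{cx}}T_{\lambda^{[d]}}=T_\lambda .
$$

*If $\lambda\ne\iota$, then*

$$
\mathbb E(T^{(d)}-t)_+<\mathbb E(T_\lambda-t)_+\qquad\text{for every }t>0. \tag{10}
$$

*Proof.* All the means equal one. It suffices to prove that $\mathbb E(T_\mu-t)_+<\mathbb E(T_\nu-t)_+$ for $t>0$ whenever $\mu=\lambda^{[k]}$ and $\nu=\lambda^{[k+1]}$ are distinct. Write

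$$
a=\nu_k>b=\nu_{k+1}=\dots=\nu_d,\qquad m=d-k+1.
$$

Define $\Phi(s)=P_s^\nu P_{t-s}^\mu\ell(0)$. This function is continuous on $[0,t]$ and smooth on $(0,t)$. By (1), we must show that $\Phi(0)<\Phi(t)$.

Fix $s\in(0,t)$, and put $p=p_s^\nu(0,\cdot)$ and $u=P_{t-s}^\mu\ell$. Both vanish on the sphere, so Green's identity gives

$$
\Phi'(s)=\int_{\mathbb B}p\,(A_\nu-A_\mu)u\,dx .
$$

The function $u$ is invariant under orthogonal transformations of $(x_k,\dots,x_d)$. Hence $D_iu=D_du$ and $D_i^2u=D_d^2u=:H$ for $i\ge k$, and $H$ has the same invariance. Also,

$$
\nu_k-\mu_k=\frac{(m-1)(a-b)}m,\qquad
\nu_j-\mu_j=-\frac{a-b}m\quad(j>k).
$$

The first-order terms in (5) cancel, leaving

$$
(A_\nu-A_\mu)u=\frac{2(a-b)}m\,H\sum_{j>k}(x_k^2-x_j^2).
$$

Both $p$ and $H$ are symmetric in $x_{k+1},\dots,x_d$, so the $m-1$ terms contribute equally to the integral. Let $\pi$ exchange $x_k$ and $x_d$. Symmetrizing under $\pi$ gives

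$$
\Phi'(s)=\frac{(m-1)(a-b)}m
\int_{\mathbb B}\bigl(p(x)-p(\pi x)\bigr)(x_k^2-x_d^2)\,H(x)\,dx . \tag{11}
$$

Proposition 3 for $\mu$ gives $H\ge0$. For $\nu$ it gives $(D_k-D_d)p\ge0$, so the product of the first two factors is nonnegative. Thus $\Phi'(s)\ge0$.

Suppose that $\Phi'(s)=0$. Since $H>0$ near the sphere, $p=p\circ\pi$ on a nonempty open set, and hence throughout $\mathbb B$ by analyticity. Under $\nu$, this forces

$$
\mathbb E[X_k(s)^2-X_d(s)^2;\,T>s]=0.
$$

By Cauchy–Schwarz, the left side is $(a-b)s+O\bigl(s\Pr(T\le s)^{1/2}\bigr)$, which is positive for small $s$. Therefore $\Phi'(s)>0$ for all small $s>0$, and $\Phi(0)<\Phi(t)$. ∎

At fixed trace, anisotropy leaves the Brownian mean lifetime unchanged. It strictly increases both the expected excess over any positive horizon and the expected shortfall before it.

Geometrically, $T_\lambda$ is the exit time of $B$ from $\{z:\sum_i\lambda_iz_i^2<1\}$. Up to rotation, these are all the centered ellipsoids with mean exit time one. The ball is the unique convex-order minimizer among them.

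### 3.2 An upper bound from the largest variance

The largest eigenvalue limits how much variability anisotropy can add.

**Theorem 5 (Upper bound).** *If $k$ is a positive integer with $k\le1/\lambda_1$, then $T_\lambda\le_{\mathrm{cx}}T^{(k)}$.*

*Proof.* For the isotropic process in $\mathbb R^k$, write $P_t\ell(x)=g(t,\|x\|^2)$. The function $g(t,y)$ is continuous for $t\ge0$ and smooth for $t>0$. Proposition 3 and (5) give

$$
g_{yy}\ge0,\qquad g_t=g_y+\frac{2y}kg_{yy}.
$$

On the unit ball of $\mathbb R^d$, put $G(t,x)=g(t,\|x\|^2)$. Since $q(x)\le\|x\|^2/k$,

$$
A_\lambda G=g_y+2q(x)g_{yy}\le\partial_tG .
$$

Moreover, $G(0,\cdot)=\ell$ and $G$ vanishes on the sphere. The parabolic maximum principle gives $P_t^\lambda\ell\le G(t,\cdot)$. Evaluating at zero and using (1) completes the proof. ∎

Both comparisons carry over to the walk with an explicit error.

**Corollary 6 (Bounds at every noise level).** *For all $L>0$, $h\ge0$, and positive integers $k\le1/\lambda_1$,*

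$$
\mathbb E(LT^{(d)}-h)_+\le\mathbb E(\tau_\lambda-h)_+\le\mathbb E(LT^{(k)}-h)_++\eta_\lambda,
$$

$$
\mathbb E(h-LT^{(d)})_+-\eta_\lambda\le\mathbb E(h-\tau_\lambda)_+\le\mathbb E(h-LT^{(k)})_+ .
$$

*Proof.* The functions $z\mapsto(z-h)_+$ and $z\mapsto(h-z)_+$ are convex, monotone and 1-Lipschitz. Combine Theorems 4 and 5 with $\tau\ge LT$ and (2). ∎

The last inequality certifies the expected shortfall relative to a required horizon $h$. It needs only the trace and an upper bound on the largest eigenvalue of $\Sigma$.

### 3.3 Exact ordering in the low-noise regime

At low noise, the two walks can be compared without an error term, simultaneously at all horizons. This requires separate arguments for short and long horizons, where the Brownian gap in (10) tends to zero.

**Theorem 7 (Ordering of discrete survival times).** *For every spectrum $\lambda\ne\iota$, there is $L_0(\lambda)$ such that, for all $L\ge L_0(\lambda)$,*

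$$
\mathbb E(\tau_\iota-h)_+<\mathbb E(\tau_\lambda-h)_+\qquad\text{for every }h\ge0. \tag{12}
$$

*In particular, $\tau_\iota\le_{\mathrm{icx}}\tau_\lambda$ and $\mathbb E\tau_\iota<\mathbb E\tau_\lambda$.*

*Proof.* Assume $L\ge1$, so that $\eta_\iota,\eta_\lambda\le4\sqrt L$. Put $h=tL$. For either spectrum, write

$$
\mathbb E(\tau-tL)_+=L\,\mathbb E(T-t)_++R(t).
$$

Since $\tau\ge LT$, the remainder lies between $\mathbb E[\tau-LT;T>t]$ and $\mathbb E[\tau-LT]$. By (2),

$$
0\le R(t)\le\mathbb E\tau-L\le4\sqrt L,\qquad
R(t)\ge\mathbb E\tau-L-4\sqrt L\,\Pr(T\le t). \tag{13}
$$

*Short horizons.* Let $Q=q(X(T))$ under $\lambda$. Cauchy–Schwarz gives

$$
1=\Bigl(\sum_i\lambda_iB_i(T)^2\Bigr)^2\le\|B(T)\|^2\,Q .
$$

Hence $\mathbb E[1/Q]\le d$ by (1), and Jensen's inequality gives

$$
\mathbb E\sqrt Q\ge(\mathbb E[1/Q])^{-1/2}\ge d^{-1/2}.
$$

Equality throughout would force $Q=1/d$ almost surely, whereas $\mathbb EQ=\sum_i\lambda_i^2>1/d$. Under $\iota$, the corresponding variable is identically $1/d$. By (3), there is therefore $\gamma>0$ such that

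$$
\mathbb E\tau_\lambda-\mathbb E\tau_\iota\ge\gamma\sqrt L
$$

for all large $L$.

Choose $t_1>0$ with $\Pr(T_\lambda\le t_1)<\gamma/4$. Then (13) gives $R_\lambda(t)>R_\iota(t)$ for $0\le t\le t_1$. Together with Theorem 4, this proves (12) in that range.

*Long horizons.* The principal eigenfunction $\varphi$ for $\iota$ is radial, so its Rayleigh quotient is the same for every spectrum. This is the classical argument for $\alpha_\lambda\le\alpha_\iota$. Equality would make $\varphi$ a principal eigenfunction for $\lambda$, giving

$$
0=(A_\lambda-A_\iota)\varphi=2\bigl(q(x)-\|x\|^2/d\bigr)D_d^2\varphi .
$$

At $x=(1,0,\dots,0)$ this contradicts Lemma 2, applied to $\varphi$ and $\iota$. We may therefore fix $\beta\in(\alpha_\lambda,\alpha_\iota)$.

The function $\ell$ dominates a positive multiple of the principal eigenfunction for $\lambda$. Hence

$$
\mathbb E(\tau_\lambda-tL)_+\ge L\,P_t^\lambda\ell(0)\ge C_1Le^{-\alpha_\lambda t}, \tag{14}
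$$

with $C_1>0$ independent of $L$ and $t$.

Choose $s_0>1$ with $\sup_x\Pr_x(T_\iota>s_0-1)\le\frac12e^{-\beta s_0}$. By (2) and Markov's inequality, for all large $L$,

$$
\sup_x\Pr_x(\tau_\iota>Ls_0)\le\tfrac12e^{-\beta s_0}+4L^{-1/2}\le e^{-\beta s_0}.
$$

Iterating over blocks of $\lfloor Ls_0\rfloor$ steps gives $\Pr(\tau_\iota>Ls)\le e^{-\beta(s-s_0)}$ for all $s\ge0$. Integration gives $\mathbb E(\tau_\iota-tL)_+\le C_2Le^{-\beta t}$. Comparing with (14), we obtain $t_2>t_1$, independent of $L$, such that (12) holds for $t\ge t_2$.

*Intermediate horizons.* By continuity, the gap in (10) has a positive minimum $g_0$ on $[t_1,t_2]$. By (13), the gap in (12) is at least $g_0L-4\sqrt L$ there. This is positive for large $L$. ∎

At low noise, an isotropic model thus underestimates the expected lifetime beyond every horizon. It also underestimates early failure. Indeed, $\mathbb E(t-T)_+=t-1+\mathbb E(T-t)_+$, so (2) and (10) give

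$$
\lim_{L\to\infty}\frac{\mathbb E(tL-\tau_\lambda)_+-\mathbb E(tL-\tau_\iota)_+}{L}>0
\qquad(t>0,\ \lambda\ne\iota).
$$

Expected shortfalls differ by order $L$, while the means differ only by order $\sqrt L$. A comparison of means misses the leading effect of anisotropy.

## 4 Sensitivity analyses

Theorems 4 and 7 use three restrictions: deployment at the optimum, pooling of the smallest variances, and low noise. This section shows that none can simply be dropped.

### 4.1 Sensitivity to deployment error

The second moment has a closed form. Its planar case appears in Kratz and Langford (2026).

**Proposition 8 (Second moment).** *Let $\kappa=\sum_i\lambda_i/(1+4\lambda_i)$. Then*

$$
\mathbb E_xT^2=\frac{2\ell(x)}{1+\kappa}\Bigl(1-\sum_i\frac{x_i^2}{1+4\lambda_i}\Bigr).
$$

*In particular, $\operatorname{Var}T=(1-\kappa)/(1+\kappa)$ from the centre. If the starting point is uniform on the sphere of radius $\rho<1$, isotropy uniquely minimizes the variance when $\rho^2<d/(d+4)$ and uniquely maximizes it when $\rho^2>d/(d+4)$.*

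*Proof.* Put $v=1-\sum_ix_i^2/(1+4\lambda_i)$. Then

$$
A_\lambda(\ell v)=-v-\kappa\ell+\sum_i\frac{4\lambda_ix_i^2}{1+4\lambda_i}=-(1+\kappa)\ell .
$$

The formula follows because $\mathbb E_xT^2$ is the solution of $A_\lambda u=-2\ell$ that vanishes on the sphere.

For the uniform starting point, $\mathbb ET=1-\rho^2$. Since $\sum_i(1+4\lambda_i)^{-1}=d-4\kappa$,

$$
\mathbb ET^2=2(1-\rho^2)\,\frac{1-\rho^2+4\rho^2\kappa/d}{1+\kappa}.
$$

The derivative in $\kappa$ has the sign of $(d+4)\rho^2-d$. By strict concavity of $z/(1+4z)$, $\kappa$ is uniquely maximal at $\iota$. ∎

The two-dimensional experiment of Novoa-Hernández (2026) uses the spectrum $(7/8,1/8)$. From the centre, its Brownian lifetime has variance $13/23$, about 13% above the isotropic value $1/2$.

### 4.2 Sensitivity to the choice of pooled variances

Averaging any two unequal eigenvalues increases $\kappa$ and hence decreases the variance from the centre. Together with Theorem 4, this suggests that every such averaging decreases $T$ in convex order. That is false.

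**Theorem 9 (Failure of monotonicity under majorization).** *In dimension $n+2$, let*

$$
\lambda=\frac{(0.60,\,0.02,\,1/n,\dots,1/n)}{1.62},\qquad
\mu=\frac{(0.31,\,0.31,\,1/n,\dots,1/n)}{1.62}.
$$

*For all sufficiently large $n$, the variables $T_\lambda$ and $T_\mu$ are incomparable in convex order.*

*Proof.* Proposition 8 gives $\operatorname{Var}T_\mu<\operatorname{Var}T_\lambda$. It remains to find a horizon at which $T_\mu$ has the larger expected excess.

Put $c=1.62$, $a=(0.60,0.02)$ and $a'=(0.31,0.31)$. For $b\in\{a,a'\}$, define

$$
V(t)=b_1B_1(t)^2+b_2B_2(t)^2+t,\qquad
V_n(t)=b_1B_1(t)^2+b_2B_2(t)^2+\frac1n\sum_{j=3}^{n+2}B_j(t)^2 .
$$

Let $S_b\le1$ and $S_{b,n}$ be their hitting times of one. By scaling, $cS_{a,n}$ has the law of $T_\lambda$ and $cS_{a',n}$ has the law of $T_\mu$.

Both $V(t)-ct$ and $V_n(t)-ct$ are martingales. Optional stopping, with $\theta=S_b\wedge S_{b,n}\le1$, gives

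$$
c\,\mathbb E|S_b-S_{b,n}|
=\mathbb E[2-V(\theta)-V_n(\theta)]
=\mathbb E|V(\theta)-V_n(\theta)|\le\sqrt{2/n}. \tag{15}
$$

The second equality holds because one of the two values is one and the other is at most one. The inequality holds because $V-V_n$ is a centered martingale with variance $2/n$ at time one. It therefore suffices to compare $S_a$ and $S_{a'}$.

For $t<1$, put $Z(t)=(B_1(t),B_2(t))/\sqrt{1-t}$. Survival until $t$ means that $Z$ has stayed in the ellipse $b_1z_1^2+b_2z_2^2<1$. If $\Delta F-z\cdot\nabla F=-F$, Itô's formula shows that

$$
M(t)=(1-t)^{-3/2}e^{-\|Z(t)\|^2/2}F(Z(t))
$$

is a local martingale. Stopped at $S_b$, it is bounded on compact subintervals of $[0,1)$. We use two solutions with $F(0)=1$.

For $b=a$, take

$$
F=1-\sum_{j\ge1}\frac{\xi^j}{(2j-1)\,j!},\qquad \xi=z_1^2/2 .
$$

On the closed ellipse $\xi\le5/6$, so

$$
F\ge1-\frac56-\frac{25}{216}-\frac{e-5/2}5>0.
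$$

Thus $M(t)\ge C(1-t)^{-3/2}$ up to $S_a$, for some $C>0$. Optional stopping and monotone convergence give $\mathbb E(1-S_a)^{-3/2}\le1/C$. Consequently,

$$
\Pr(S_a>t)=o\bigl((1-t)^{3/2}\bigr)\qquad(t\uparrow1). \tag{16}
$$

For $b=a'$, take the radial solution $F=\sum_jf_j\xi^j$, where $\xi=\|z\|^2/2$, $f_0=1$ and $2(j+1)^2f_{j+1}=(2j-1)f_j$. Thus

$$
F=1-\frac\xi2-\frac{\xi^2}{16}-\frac{\xi^3}{96}-\cdots,
$$

and all remaining coefficients are negative. We have $F\le1$ everywhere and $F<0$ at $\xi=1.6$. The survival disc is $\xi<1/0.62$, and $1/0.62>1.6$. So the first time $S'$ at which $F(Z)$ vanishes precedes $S_{a'}$. Optional stopping gives

$$
1=\mathbb E[M(t);S'>t]\le(1-t)^{-3/2}\Pr(S_{a'}>t). \tag{17}
$$

Integrating (16) and (17) shows that $\mathbb E(S_{a'}-t)_+>\mathbb E(S_a-t)_+$ for some $t<1$. By (15), $\mathbb E(T_\mu-ct)_+>\mathbb E(T_\lambda-ct)_+$ for all large $n$. ∎

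In this example the many weak coordinates consume the safety margin almost deterministically, which creates a deadline. Balancing the two leading coordinates lowers the variance but raises the probability of surviving almost to that deadline. By Lemma 1, the reversed inequality also holds for the walks at low noise.

### 4.3 Sensitivity to the noise level

When survival lasts only a few steps, rounding to integer times can reverse the comparison of means.

**Proposition 10 (Reversal at high noise).** *Let $L=3/2$, $\lambda_1=1/5$, and $\lambda_2=\dots=\lambda_d=4/(5(d-1))$. Then $\mathbb E\tau_\lambda<\mathbb E\tau_\iota$ for all sufficiently large $d$.*

*Proof.* As $d\to\infty$, $\|X(n/L)\|^2$ converges in law to $2n/3$ under $\iota$ and to $(2n/3)(0.8+0.2\chi_1^2)$ under $\lambda$. In both cases,

$$
r_d:=\Pr(\|X(2/L)\|\le1)\to0 .
$$

By Anderson's inequality, translating a centered ball cannot increase its measure under a centered Gaussian law. Conditioning on blocks of two steps, as in Novoa-Hernández (2026), gives $\Pr(\tau>2j)\le r_d^j$. Hence $\mathbb E\tau=1+\Pr(\tau>1)+o(1)$. This tends to $2$ under $\iota$ and to $1+\Pr(\chi_1^2\le3.5)<2$ under $\lambda$. ∎

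## 5 Concluding remarks

Matching the covariance trace fixes the leading term of the expected survival time but leaves its risk profile undetermined. For deployment at the optimum, isotropic dynamics give the least variable Brownian lifetime under every convex criterion. At low noise, an isotropic model is therefore conservative for the mean and optimistic about early failure. Corollary 6 gives a shortfall guarantee that remains valid under anisotropy at every noise level.

Several questions remain open. The threshold $L_0(\lambda)$ is not explicit. Proposition 8 bounds the deployment error up to which the convex ordering could persist, but does not determine it. We also do not know the smallest dimension in which monotonicity under majorization fails, or whether it holds between arbitrary pairs of planar spectra.
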